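\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Implicit regularization without label noise:\\ SGD on two-layer ReLU networks, at any width and from any initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bias-free two-layer ReLU networks trained by plain multi-pass SGD with a constant learning rate $\eta$, with no injected noise, weight decay or early stopping. For the absolute and Huber losses, we prove that as long as the updates remain large, their randomness drives the squared parameter norm down to $O(d/\eta)$ and holds it there. The $n$ inputs are drawn from a regular distribution on the sphere in $\mathbb R^d$, and $\eta$ is polynomially small in $d$. For the absolute loss the updates always remain large. After a short burn-in, the generalization gap is therefore $\tilde O(d/(\eta\sqrt n))$ for every width, every initialization and every number of passes. For the Huber loss, the noise already present in the labels gives the same bound for exponentially many steps. For the square and logistic losses, SGD cannot overfit noisy labels unless its training loss or its updates first blow up. The effect disappears if only the output layer is trained.
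\end{abstract}

\section{Introduction}

A wide network can fit random labels~\cite{zhang}, and an adversarial initialization can lead SGD to a model that fits the training set and generalizes poorly~\cite{liu}. What, then, keeps SGD from overfitting? Can it undo overfitting that has already happened? And can any such protection last when the same data is reused indefinitely?

Blanc, Gupta, Valiant and Valiant~\cite{blanc} found a mechanism that bears on all three questions. If the labels are perturbed afresh at each step, then near a zero-error point of a smooth model $f_\theta$, SGD drifts so as to decrease
\[
\reg(\theta)=\frac1n\sum_{i=1}^n|\nabla_\theta f_\theta(x_i)|^2 .
\]
The first open direction they list is to dispense with the injected noise. They suggest that ordinary SGD should regularize in a similar way whenever the data is hard enough to fit that the updates stay large.

We prove a global form of this suggestion for two-layer ReLU networks, and we carry it through to a generalization bound. The analysis follows the discrete algorithm itself. It does not assume that the iterates converge, that they are near a minimizer, or that the model is smooth.

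\begin{theorem}[informal]\label{thm:main}
Train both layers of a bias-free two-layer ReLU network of any width by SGD, from any initialization $\theta_0$, using the absolute or Huber loss. Let the learning rate $\eta$ be polynomially small in the input dimension $d$, and let there be $n\gg d^2/\eta^2$ examples with regularly distributed inputs and arbitrary labels in $[-1,1]$. As long as the updates remain large, each iterate after the first $\tilde O(d/\eta^2)$ satisfies, with high probability,
\[
\reg(\theta_t)\le|\theta_t|^2=O(d/\eta).
\]
The initialization enters only through a factor $\log(2+|\theta_0|)$ in the burn-in time.
\end{theorem}

Networks of squared norm $B$ have generalization gap $\tilde O(B/\sqrt n)$, whatever their width. The resulting bound does not deteriorate with training time, and it improves as the learning rate grows.

\subsection{Implications and Interpretations}

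The results of this subsection use the setting of Section~\ref{sec:formal}, including condition~\eqref{eq:range} on $\eta$ and $n$. Each holds for a set of training samples of probability at least $1-2/n$, and the probabilities in the statements refer to the sampling done by SGD. We write $\gap(\theta)$ for the absolute difference between test loss and training loss.

\paragraph{Absolute loss: Generalization from any initialization.}
The derivative of $|f-y|$ is always $\pm1$, so the condition on the updates is automatic.

\begin{theorem}\label{thm:abs}
Use the absolute loss. For every width, every $\theta_0$, every $\beta\in[e^{-1/\sqrt\eta},1)$ and every $t\ge Cd\eta^{-2}\log\frac{2+|\theta_0|}{\beta}$, with probability at least $1-\beta$,
\begin{equation}\label{eq:gap}
\gap(\theta_t)\le\frac{Cd}{\eta}\sqrt{\frac{\log n}{n}} .
\end{equation}
\end{theorem}

The initialization may be chosen after seeing the data, and it may memorize the training set. With $\eta=n^{-1/4}$, for example, the gap is $\tilde O(dn^{-1/4})$ as soon as $n$ exceeds a polynomial in $d$.

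\paragraph{Huber loss: Noise in the data replaces injected noise.}
SGD on the Huber loss is SGD on the square loss with residuals clipped to $[-1,1]$. Its updates vanish at an interpolating network. If the labels are noisy, however, the regularizing force keeps SGD from getting there.

\begin{theorem}\label{thm:huber}
Use the Huber loss, and suppose that $\mathrm{Var}(y\mid x)\ge\gamma>0$ for all $x$. Let $|\theta_0|^2\le d/\eta$, with the output weight of each neuron no larger in absolute value than the norm of its input weights. Then, for every width, with probability at least $1-e^{-1/(2\sqrt\eta)}$, the bound~\eqref{eq:gap} holds simultaneously for all $t\le e^{1/(2\sqrt\eta)}$.
\end{theorem}

The labels here are drawn once and reused in every pass. If noise is injected as in~\cite{blanc}, then the Huber loss satisfies the conclusion of Theorem~\ref{thm:abs}, from any initialization. These results are proved in Appendix~\ref{ap:cor}.

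\paragraph{Square and logistic losses: No overfitting without a blow-up.}
For these losses we prove a conditional statement, but one that holds for all time. Call a time $t$ \emph{$\Lambda$-calm} if the training loss is at most $\Lambda$ at $\theta_0,\dots,\theta_t$, and the loss derivative used in each of the first $t$ steps is at most $\Lambda$ in absolute value. For the logistic loss and $\Lambda\ge1$, the second requirement is automatic.

\begin{theorem}\label{thm:calm}
Use the square loss, or the logistic loss with labels $\pm1$, and suppose that $\mathrm{Var}(y\mid x)\ge\gamma>0$ for all $x$. Let $1\le\Lambda\le1/(10\eta)$, $n\ge C_0d^3\Lambda^2\eta^{-2}\log n$ and $|\theta_0|^2\le d/\eta$. For every width, with probability at least $1-e^{-c/(\eta\Lambda)}$, all $\Lambda$-calm times $t$ satisfy
\[
|\theta_t|^2\le\frac{Cd^{3/2}\Lambda}{\eta}
\qquad\text{and}\qquad
\gap(\theta_t)\le\frac{Cd^{3/2}\Lambda}{\eta}\sqrt{\frac{\log n}{n}} .
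\]
For the square loss, the gap is measured after clipping predictions to $[-1,1]$.
\end{theorem}

The proof is in Appendix~\ref{ap:calm}. The logistic case cannot be obtained from the stability of minima, because scaling up a network that separates the training set makes its loss arbitrarily flat. The theorem shows that a calm run never reaches such a network.

\paragraph{One trainable layer: No regularization.}
The randomness of SGD does not prevent overfitting by itself. Let the labels be independent random signs, so that every predictor has absolute test loss at least $1$. The inputs are almost surely pairwise non-parallel. The functions $w\mapsto\max(w\cdot x_i,0)$ then have distinct kinks and are linearly independent. Hence we can freeze a first layer of norm $1$ for which some output vector $a^*$ interpolates the data. Train only the output vector, with the same loss and learning rate as in Theorem~\ref{thm:abs}. Each step changes $|a-a^*|^2$ by at most $\eta^2-2\eta\cdot(\text{training loss})$ in expectation. So the long-run average training loss is at most $\eta/2$, and the gap is at least $1-\eta/2$ on average.

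\subsection{Future Directions}

Our theorems bound the gap. They do not say how small the training loss becomes, and from an arbitrary initialization it need not become small: $\theta=0$ is a fixed point. It would be valuable to pair them with an optimization guarantee for random initialization that also lasts for all time.

The exponent $C_0$ in the requirement $\eta\le d^{-C_0}$ comes from nested pigeonhole arguments and is very large. We expect that a small exponent suffices. We also do not know when the calmness condition in Theorem~\ref{thm:calm} can be dropped.

Finally, we use that $\reg$ controls the norm of a bias-free two-layer network. With biases there are flat networks that memorize~\cite{wen}. An extension to biases or to greater depth will therefore probably have to use the initialization.

\subsection{Related Work}

The local analysis of~\cite{blanc} was extended to long time horizons by Damian, Ma and Lee~\cite{damian} and by Li, Wang and Arora~\cite{lwa}. Both consider smooth models near their minimizers, with a learning rate or noise level that is small in terms of the training problem. Global results for injected label noise are known for quadratically parametrized regression~\cite{haochen,lwa}, for smooth two-layer networks on linearly independent inputs~\cite{gatmiry}, and for matrix sensing~\cite{sensing}. For plain SGD, Smith et al.~\cite{smith} derive a related penalty by backward error analysis. Andriushchenko et al.~\cite{andr} argue that a stabilized training loss acts like label noise.

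The closest work is that of Wu and Su~\cite{wusu}. They show that an interpolating two-layer ReLU network that is linearly stable for SGD has bounded $\reg$, hence bounded path norm, and hence generalizes at any width. There are related results for univariate networks~\cite{mulayoff,qiao}, and for the flattest interpolants~\cite{wen,vardhan}. These papers describe a solution that is assumed to be stable or flat, and we take from them the comparison between $\reg$ and the norm. Theorem~\ref{thm:calm} is a trajectory version of their reasoning. Theorem~\ref{thm:main} supplies a different ingredient: a restoring force that acts on the iterates wherever the norm is too large. A decrease of norm or curvature under large oscillations is known for full-batch training of special models, as the catapult effect~\cite{lewkowycz,meltzer}.

For non-convex losses, the algorithmic stability bounds of~\cite{hardt} grow with the number of steps. The time-uniform bounds of~\cite{farghly,huh} use injected noise and assume dissipativity, that is, a restoring force already present in the loss. Width-independent guarantees for SGD are known for leaky ReLU networks with a fixed output layer, on linearly separable data~\cite{brutzkus} or with fresh samples~\cite{frei}. To our knowledge, Theorem~\ref{thm:abs} is the first bound for unmodified SGD on a ReLU network that is uniform in the width, the initialization, the labeling and the number of passes.

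Several of our tools have precedents. Identity~\eqref{eq:norm} is a fluctuation--dissipation relation in the sense of Yaida~\cite{yaida}. Inequality~\eqref{eq:balance} is a discrete form of the balance laws of~\cite{du,ziyin}. Lemma~\ref{lem:scale} adapts Tao's finitary approach to ergodic averages and his entropy decrement argument~\cite{tao1,tao2}.

\section{Formal statement of the general result}\label{sec:formal}

The training set consists of $n$ independent copies of $(x,y)$, where $|y|\le1$ and $x$ is a unit vector in $\mathbb R^d$, $d\ge3$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. We assume that the input distribution is $K$-regular for some constant $K\ge1$.

\begin{definition}
The input distribution is \emph{$K$-regular} if $x$ and $-x$ have the same law and, for every unit vector $v$, the variable $Z=\sqrt d\,v\cdot x$ has variance $1$, a density bounded by $K$, and moments $\E|Z|^p\le(K\sqrt p)^p$ for all $p\ge1$.
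\end{definition}

The uniform distribution on the sphere qualifies with an absolute constant $K$. The network is
\[
f_\theta(x)=\sum_{j=1}^ma_j\sigma(w_j\cdot x),\qquad\sigma(z)=\max(z,0),\qquad\theta=(a,W).
\]
Given a loss $\ell(z,y)$, put $e_\theta(i)=\partial_z\ell(f_\theta(x_i),y_i)$. SGD draws independent uniform indices $i_t$ and sets
\[
\theta_{t+1}=\theta_t-\eta\,e_{\theta_t}(i_t)\,\nabla f_{\theta_t}(x_{i_t}).
\]
Gradients are taken in $\theta$, with the conventions $\sigma'(0)=1$ and $\sign(0)=1$. The absolute loss has $e=\sign(f-y)$, and the Huber loss has $e$ equal to $f-y$ clipped to $[-1,1]$. Both satisfy
\begin{equation}\label{eq:loss}
|e_\theta(i)|\le1,\qquad e_\theta(i)=\sign f_\theta(x_i)\ \text{ whenever }|f_\theta(x_i)|\ge2 .
\end{equation}
Our formulation of ``the updates remain large'' is the following.

\begin{definition}\label{def:restless}
A parameter vector $\theta$ is \emph{$\kappa$-restless} if, for every unit vector $v$,
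\[
\frac1n\sum_{i=1}^n\min(1,|e_\theta(i)|)\,\one\Big\{\sqrt d\,v\cdot x_i\ge\frac1{4K}\Big\}\ge\kappa .
\]
\end{definition}

The positive constants $c$ and $C$ depend only on $K$ and on $\kappa$ or $\gamma$, and may change from line to line. For a sufficiently large constant $C_0$, with the same dependence and chosen last, we assume
\begin{equation}\label{eq:range}
\eta\le d^{-C_0},\qquad n\ge C_0d^2\eta^{-2}\log n .
\end{equation}

\paragraph{Theorem~\ref{thm:main}.}\emph{With probability at least $1-1/n$ over the inputs, the following holds for all labels, all widths, all $\theta_0$ and every loss satisfying~\eqref{eq:loss}. Let $\mathcal B_t$ be the event that $\theta_0,\dots,\theta_{t-1}$ are all $\kappa$-restless and $|\theta_t|^2>Cd/\eta$.}
\begin{itemize}
\item[(i)] \emph{If $\beta\in[e^{-1/\sqrt\eta},1)$ and $t\ge Cd\eta^{-2}\log\frac{2+|\theta_0|}\beta$, then $\Pr[\mathcal B_t]\le\beta$.}
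\item[(ii)] \emph{If $|\theta_0|^2\le d/\eta$ and initially $|a_j|\le|w_j|$ for all $j$, then $\Pr[\mathcal B_t]\le e^{-1/\sqrt\eta}$ for every $t\ge0$.}
\end{itemize}

\section{Intuition for the restoring force, via fluctuation and dissipation}

\subsection{Preliminaries and Notation}

We write $\av g$ for the average of $g$ over the training set, and $\|g\|_1=\av{|g|}$. We abbreviate $f_t=f_{\theta_t}$ and $e_t=e_{\theta_t}$. Let $\theta^j=(a_j,w_j)$, and let $\one_j(x)=\one\{w_j\cdot x\ge0\}$ be the gate of neuron $j$. Then
\[
|\nabla f_\theta(x)|^2=\sum_j\one_j(x)\big(a_j^2+(w_j\cdot x)^2\big)\le|\theta|^2 .
\]
We use three further functions of the parameters:
\[
S(\theta)=|a|^2+|W|^2/d,\qquad U(\theta)=\sum_j(a_j^2-|w_j|^2)_+,\qquad u(\theta)=\sum_ja_jw_j .
\]
The first is a proxy for $\reg$ and satisfies $S\le|\theta|^2\le dS$. The second measures imbalance between the layers. The third gives the odd part of the network, since
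\begin{equation}\label{eq:odd}
f_\theta(x)-f_\theta(-x)=u(\theta)\cdot x .
\end{equation}
Finally, let $\chi_\theta(x)=\sum_j(a_j^2+|w_j|^2/d)\,\one\{\sqrt d\,w_j\cdot x\ge|w_j|/4K\}$. Term by term, we have
\begin{equation}\label{eq:chi}
\chi_\theta\le S(\theta),\qquad\chi_\theta\le16K^2|\nabla f_\theta|^2,\qquad\av{\min(1,|e_\theta|)\chi_\theta}\ge\kappa S(\theta)\ \text{ if $\theta$ is $\kappa$-restless.}
\end{equation}

\subsection{Two consequences of homogeneity}

Since $\theta\cdot\nabla f_\theta=2f_\theta$, a step on an input $x$ with loss derivative $e$ gives
\begin{equation}\label{eq:norm}
|\theta_{t+1}|^2-|\theta_t|^2=-4\eta\,e\,f_t(x)+\eta^2e^2|\nabla f_t(x)|^2 .
\end{equation}
The same step changes $a_j^2-|w_j|^2$ by exactly $\eta^2e^2\one_j(x)((w_j\cdot x)^2-a_j^2)$. Since $(w_j\cdot x)^2\le|w_j|^2$, it follows for $\eta|e|\le1$ that
\begin{equation}\label{eq:balance}
U(\theta_{t+1})\le\sum_j\big(1-\eta^2e^2\one_j(x)\big)(a_j^2-|w_j|^2)_+ ,
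\end{equation}
where the right side is evaluated at $\theta_t$.

\subsection{Intuition behind the restoring force}

This subsection is heuristic. Put $R=\av{e^2|\nabla f|^2}$, which for the absolute loss equals $\reg(\theta)$. The last term of~\eqref{eq:norm} \emph{increases} the squared norm at rate $\eta^2R$. The same noise makes $f$ fluctuate around a slowly moving center $\bar f$, much as in an Ornstein--Uhlenbeck process. In equilibrium, the pull toward the center dissipates what the noise injects, so $2\eta\av{e(f-\bar f)}=\eta^2R$ on average. If we ignore $\bar f$, the first term of~\eqref{eq:norm} is then $-2\eta^2R$, and the net change is $-\eta^2R$. This is the change that a gradient step on the penalty $\frac\eta4R$ would cause, with $e$ held fixed.

Two obstacles separate this picture from a proof. The first is that equilibrium may never be reached, because a wide network has directions that relax arbitrarily slowly. Lemmas~\ref{lem:scale} and~\ref{lem:confine} find a time scale, polynomial in $d$ and independent of the width, on which almost all of the injected energy is dissipated.

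The second is that $\bar f$ cannot be ignored. The triangle inequality gives only $\av{e(f-\bar f)}\le2\|f\|_1$ on average, hence $\|f\|_1\ge\eta R/4$. At that value the two terms of~\eqref{eq:norm} cancel exactly. However, the triangle inequality is tight only if $f$ consists of rare spikes. Lemma~\ref{lem:spread} excludes this by tracking the odd part of $f$, which is linear and so cannot be spiky.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

We may assume $\kappa\le1/5$. The constants are chosen in the following order. Lemma~\ref{lem:spread} produces $c_1,c_2>0$, which depend only on $K$ and $\kappa$. We then choose a small $\delta>0$, then a window length $T\le d^{C}$, and finally $C_0$. Since $d\ge3$, a power of $d$ absorbs any constant.

\subsection{Properties of the training set}

We use the following standard facts~\cite{bm,nts}. Suppose a function class has values in an interval of length $M$ and Rademacher complexity $\mathfrak R$. Then, with probability at least $1-n^{-2}$, all its training averages are within $2\mathfrak R+2M\sqrt{\log n/n}$ of their expectations. Half-spaces and slabs in $\mathbb R^d$ have complexity $O(\sqrt{d/n})$. The networks of all widths with $|\theta|^2\le B$ have complexity $O(B/\sqrt n)$. Composing with an $L$-Lipschitz function that vanishes at $0$ multiplies the complexity by $O(L)$.

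\begin{lemma}\label{lem:data}
Fix $\delta>0$. If $C_0$ is large enough, the following hold with probability at least $1-1/n$. Here $Z=\sqrt d\,v\cdot x$ for an arbitrary unit vector $v$, and the constants in (a) and (c) depend only on $K$.
\begin{itemize}
\item[(a)] $\av{Z^2}\le2$, $\av{Z^4}\le C$, $\av{\one\{Z\ge1/4K\}}\ge1/5$, and $\av{\one\{|Z|\le s\}}\le2Ks+\eta$ for all $s\ge0$.
\item[(b)] $\av{(1+Z^2)(\one\{Z\ge0\}-\pi(Z))^2}\le\delta$, where the polynomial $\pi$ depends only on $K$ and $\delta$.
\item[(c)] If $|\theta|^2\le c\sqrt{n/d}\,|u(\theta)|$, then $|f_\theta(x_i)|\ge|u(\theta)|/(16K\sqrt d)$ for at least $n/8$ indices $i$.
\end{itemize}
\end{lemma}

\begin{proof}
For a fixed even $p$, the function $Z^p$ is bounded by $d^{p/2}$ and is $pd^{p/2}$-Lipschitz in $v\cdot x$. By~\eqref{eq:range}, its training average is within $1$ of its expectation, uniformly in $v$. The frequencies of half-spaces and slabs are within $\eta$ of their probabilities. Regularity gives $\Pr[Z\ge1/4K]\ge1/4$ and $\Pr[|Z|\le s]\le2Ks$. This proves (a).

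For (b), Fej\'er's theorem gives a trigonometric polynomial $g$, with values in $[0,1]$, that is within $s$ of $\one\{z\ge0\}$ on $s\le|z|\le1/s$. By (a),
\[
\av{(g(Z)-\one\{Z\ge0\})^4}\le s^4+2Ks+\eta+2s^2 .
\]
The Taylor polynomial $\pi$ of $g$ of degree $k$ satisfies $|g(z)-\pi(z)|\le(\Omega|z|)^{k+1}/(k+1)!$, where $\Omega$ depends only on $s$. The moment bound with $p=4k+4$ gives
\[
\av{(g(Z)-\pi(Z))^4}^{1/4}\le\frac{(2K\Omega\sqrt{4k+4})^{k+1}}{(k+1)!},
\]
which tends to $0$ as $k\to\infty$. Choose $s$ small and then $k$ large, and apply Cauchy--Schwarz.

For (c), assume $u\neq0$ and put $\rho=|u|/(16K\sqrt d)$. The density bound gives $\Pr[|u\cdot x|\ge4\rho]\ge1/2$. By~\eqref{eq:odd} and symmetry,
\begin{equation}\label{eq:smallball}
\Pr[|f_\theta(x)|\ge2\rho]\ge1/4 .
\end{equation}
The function $f_\theta/\rho$ is a network of squared norm at most $16Kc\sqrt n$. Compose it with the ramp $z\mapsto\min(1,(|z|-1)_+)$. The result has expectation at least $1/4$. If $c$ is small, its training average is therefore at least $1/8$, uniformly in $\theta$.
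\end{proof}

We now fix a training set with these properties. Modify SGD so that, at any $\theta$ that is not $\kappa$-restless, it uses $e_\theta(i)=\sign f_\theta(x_i)$. By (a), the modified rule satisfies Definition~\ref{def:restless} at every $\theta$. It also satisfies~\eqref{eq:loss}, and on $\mathcal B_t$ it agrees with SGD up to time $t$. So it suffices to bound $\Pr[|\theta_t|^2>Cd/\eta]$ when \emph{every} $\theta$ is $\kappa$-restless, which we assume for the rest of this appendix.

\subsection{Linearization over a window}

Until Lemma~\ref{lem:drift} is proved, we consider $T$ steps from a fixed state $\theta_0$ with $U(\theta_0)\le1$ and $S:=S(\theta_0)\ge1/\eta$. The symbol $\nu$ denotes any quantity of size at most $\sqrt\eta\,(dT)^{C}$. By the choice of $C_0$, it is smaller than any constant that we need.

Define the normalized features, their covariance, and a walk driven by the actual SGD steps:
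\[
\phi=\frac{\nabla f_0}{\sqrt S},\qquad H=\av{\phi\phi^\top},\qquad v_t=-\sum_{s<t}e_s(i_s)\,\phi(x_{i_s}).
\]
We have $|\phi|^2\le d$. Lemma~\ref{lem:data}(a) and Jensen's inequality give $\av{|\phi|^2}\le2$ and $\av{|\phi|^4}\le C$.

Let $D$ be the derivative of $u$ at $\theta_0$, divided by $\sqrt{dS}$. This derivative maps $(\dot a,\dot W)$ to $\sum_j(\dot a_jw_j+a_j\dot w_j)$, so
\begin{equation}\label{eq:D}
|D|=1,\qquad\sqrt d\,x\cdot D\phi(x)=|\phi(x)|^2 .
\end{equation}
The rescaled outputs, the rescaled odd part, and their linearizations are
\[
F_t=\frac{f_t}{\eta S},\qquad G_t=F_0+\phi\cdot v_t,\qquad z_t=\frac{u(\theta_t)}{\sqrt d\,\eta S},\qquad\tilde z_t=z_0+Dv_t .
\]

\begin{lemma}\label{lem:lin}
Let $\kappa_1=\kappa/(32K^2)$. For all $t\le T$,
\[
\E\|F_t-G_t\|_1\le\nu,\quad\E|z_t-\tilde z_t|\le\nu,\quad\av{e_t^2|\nabla f_t|^2}\le S\big(\av{e_t^2|\phi|^2}+\nu\big),\quad\av{|e_t||\phi|^2}\ge\kappa_1 .
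\]
Moreover, there is $\lambda\ge d^{-C}$, depending only on $d$, $K$ and $\delta$, such that the eigenvalues of $H$ below $\lambda$ sum to at most $2\delta$.
\end{lemma}

\begin{proof}
Each step moves $\theta^j$ by at most $\eta|\theta^j|$. The iterates therefore stay in the convex set where $|\theta^j-\theta_0^j|\le2\eta T|\theta_0^j|$ for every $j$. Take $\theta$ in this set, and let $(a_j,w_j)$ denote the weights at $\theta_0$. The $j$th block of $\nabla f_\theta(x)-\nabla f_0(x)$ has norm at most $|\theta^j-\theta_0^j|$,plus $|a_j|$ if the gate has changed.

If $|w_j|\ge|a_j|/2$, the gate can change only where $|w_j\cdot x|\le5\eta T|w_j|$. Unless the neuron is zero, this covers a fraction at most $C\sqrt d\,\eta T$ of the data. The other neurons have $\sum a_j^2\le\frac43U(\theta_0)\le2\eta S$. Hence
\[
\av{|\nabla f_\theta-\nabla f_0|^2}^{1/2}\le\nu\sqrt S .
\]
This gives the third bound and, with~\eqref{eq:chi}, the fourth. Summing it over the steps gives $\E|\theta_t-\theta_0-\eta\sqrt Sv_t|\le\nu\eta\sqrt S$. Integrating it along the segment from $\theta_0$ to $\theta_t$, which has length at most $2\eta T\sqrt{dS}$, gives
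\[
\|f_t-f_0-\nabla f_0\cdot(\theta_t-\theta_0)\|_1\le\nu\eta S .
\]
The first bound follows. So does the second, because the quadratic map $u$ has linearization error at most $|\theta_t-\theta_0|^2$.

For the last claim, replace the gate of each neuron with $w_j\ne0$ by $\pi(\sqrt d\,w_j\cdot x/|w_j|)$. By Lemma~\ref{lem:data}(b), this changes $\phi$ by at most $\delta$ in mean square. The new feature vector is a polynomial in $x$ of degree at most $\deg\pi+1$. It therefore lies in a subspace of dimension at most $N=(d+1)^{\deg\pi+1}$, and the eigenvalues of $H$ after the $N$th sum to at most $\delta$. Take $\lambda=\delta/N$.
\end{proof}

The two quantities that compete in~\eqref{eq:norm} are
\[
\mu=\frac1T\sum_{t<T}\E\|F_t\|_1\qquad\text{and}\qquad q=\frac1T\sum_{t<T}q_t,\quad\text{where }q_t=\E\av{e_t^2|\phi|^2}\le2 .
\]
Our goal is $4\mu\ge q+c$. This is immediate if $\mu>1$, so we assume $\mu\le1$ in the next two subsections. Conditioning on the past at each step gives the energy identity
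\begin{equation}\label{eq:energy}
\E|v_s-v_r|^2=\sum_{t=r}^{s-1}\Big(q_t-2\,\E\av{e_t(G_t-G_r)}\Big),\qquad r\le s .
\end{equation}

\subsection{The fluctuations are spread out}

\begin{lemma}\label{lem:spread}
There are $c_1,c_2,C>0$, depending only on $K$ and $\kappa$, such that if $T\ge Cd$ then
\[
\frac1T\sum_{t<T}\E\av{\one\{|F_t|\ge c_1\}}\ge c_2 .
\]
\end{lemma}

\begin{proof}
Let $\zeta=D\phi$, so that $\tilde z_{t+1}=\tilde z_t-e_t(i_t)\zeta(x_{i_t})$ and $|\zeta|\le|\phi|$. Put $\Sigma=\av{\zeta\zeta^\top}$ and $\Gamma=\Sigma^{1/2}+I/d$. The trace of $\Sigma^{1/2}$ is the nuclear norm of $DH^{1/2}$, which is at most $|D||H^{1/2}|\le\sqrt2$. Thus $\tr\Gamma\le3$, and $\av{d\,x\cdot\Gamma x}\le6$.

Since $\av{|\phi|^4}\le C$, there is a constant $A\ge2$ such that $\av{|e_t||\phi|^2\one\{|\phi|\le A-1\}}\ge\kappa_1/2$. By~\eqref{eq:D}, we have $|\phi|^2\le(\zeta\cdot\Gamma^{-1}\zeta)^{1/2}(d\,x\cdot\Gamma x)^{1/2}$. Cauchy--Schwarz then yields
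\begin{equation}\label{eq:noise}
\av{e_t^2\,(\zeta\cdot\Gamma^{-1}\zeta)\,\one\{|\phi|\le A-1\}}\ge\kappa_1^2/24=:4c_0 .
\end{equation}

We use the test function
\[
\Psi(z)=\max\{\,2\alpha\cdot z-\alpha\cdot\Gamma\alpha\ :\ |\Gamma\alpha|\le A\,\}.
\]
It is convex, it satisfies $0\le\Psi(z)\le2Ad|z|$, and $2\alpha$ is a subgradient at $z$ when $\alpha$ is the maximizer. For $|z|\le A$, the maximizer is $\Gamma^{-1}z$ and $\Psi(z)=z\cdot\Gamma^{-1}z$.

The first-order part of the conditional mean increment of $\Psi(\tilde z_t)$ is
\[
-2\av{e_t\,\alpha\cdot\zeta}\ge-2|\Sigma^{1/2}\alpha|\ge-2|\Gamma\alpha| .
\]
By convexity, the mean increment is therefore always at least $-2A$. If $|\tilde z_t|\le c_0$, the first-order part is at least $-2c_0$. In that case every step with $|\phi|\le A-1$ stays in the region where $\Psi$ is quadratic, so by~\eqref{eq:noise} the mean increment is at least $2c_0$. Summing, for every $T'\le T$,
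\begin{equation}\label{eq:count}
2Ad\,\E|\tilde z_{T'}|\ge2c_0T'-4A\sum_{t<T'}\Pr[|\tilde z_t|>c_0].
\end{equation}

Whenever $|z_t|\ge c_0/2$, Lemma~\ref{lem:data}(c) applies to $\theta_t$, because $|\theta_t|^2\le2dS$ and $\eta\sqrt n\ge\sqrt{C_0}\,d$. It gives
\begin{equation}\label{eq:transfer}
\av{\one\{|F_t|\ge|z_t|/16K\}}\ge1/8 .
\end{equation}
In particular, $|z_t|\le c_0+128K\|F_t\|_1$ always holds. Since $\mu\le1$, we can choose $T'\in[T/2,T)$ with $\E\|F_{T'}\|_1\le3$. The left side of~\eqref{eq:count} is then $O(d)$, so
\[
\sum_{t<T}\Pr[|\tilde z_t|>c_0]\ge\frac{c_0T}{8A}.
\]
By Lemma~\ref{lem:lin} and Markov's inequality, $\sum_{t<T}\Pr[|z_t|\ge c_0/2]\ge c_0T/(16A)$. Now~\eqref{eq:transfer} proves the lemma with $c_1=c_0/(32K)$ and $c_2=c_0/(128A)$.
\end{proof}

\subsection{A time scale on which the noise is dissipated}

We control the outputs only in $L^1$, so we cannot use orthogonality across time scales. The next lemma uses bounded increments instead. For an integer $P\ge2$, let $\mathcal A_k$ be the operator that replaces a sequence by its averages over the blocks $[lP^k,(l+1)P^k)$.

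\begin{lemma}\label{lem:scale}
Let $h_0\ge\max(d,12/\delta)$. There is a power $T$ of $P$, with $h_0\le T\le h_0^{C(\delta,P)}$, that has the following property. Let $X_0,\dots,X_{T-1}$ be real random variables with $|X_{t+1}-X_t|\le d$ and $\bar\E|X|\le2$, where $\bar\E$ also averages over $t$. Then there is $k$ with $h_0\le P^k\le T/P$ and
\[
\bar\E|\mathcal A_kX-\mathcal A_{k+1}X|\le\delta .
\]
\end{lemma}

\begin{proof}
Let $J=\lceil12/\delta\rceil$, and let $L$ be a large integer depending on $\delta$ and $P$. Let $k_0$ be the least integer with $P^{k_0}\ge h_0$. Put $k_j=L^jk_0$, $T=P^{k_J}$ and $M_j=P^{3k_j}$. For some $j<J$, the sequence $Y=X\one\{M_j<|X|\le M_{j+1}\}$ has $\bar\E|Y|\le2/J$. We look for $k$ in $[k_j,k_{j+1})$.

Let $b=P^{k_{j+1}}$. Within a block of length $b$, the sequence varies by at most $db\le b^2$. If $|X|>M_{j+1}=b^3$ somewhere in the block, then $|X|\ge b^3/2$ throughout it. Such blocks have total probability at most $4/b^3$, so they contribute at most $4/b\le\delta/3$.

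On all other blocks, $X=X^+-X^-+Y$, where $X^\pm$ are the positive and negative parts of $X\one\{|X|\le M_j\}$. The term $Y$ contributes at most $4/J\le\delta/3$.

For $X^\pm$, let $\Phi(s)=(1+s)\log(1+s)$ and $E_k^\pm=\bar\E\,\Phi(\mathcal A_kX^\pm)$. These numbers are nonincreasing in $k$, and
\[
0\le E_k^\pm\le3\log(1+M_j)\le12k_j\log P .
\]
So for some $k\in[k_j,k_{j+1})$, both decrements $E^\pm_k-E^\pm_{k+1}$ are at most $24\log P/(L-1)$. For $r,s\ge0$,
\[
\Phi(s)-\Phi(r)-\Phi'(r)(s-r)\ge\frac{(s-r)^2}{2(1+r+s)} .
\]
Apply this with $s=\mathcal A_kX^\pm$ and $r=\mathcal A_{k+1}X^\pm$. The linear term averages to zero, and Cauchy--Schwarz gives
\[
\big(\bar\E|\mathcal A_kX^\pm-\mathcal A_{k+1}X^\pm|\big)^2\le10\,(E^\pm_k-E^\pm_{k+1}).
\]
For large $L$, each sign contributes at most $\delta/6$.
\end{proof}

Let $Q=\lceil1/\delta\rceil$ and $P=Q^2$. Choose $h_0\le d^C$ large enough for Lemmas~\ref{lem:spread} and~\ref{lem:scale}, and such that
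\begin{equation}\label{eq:h0}
8dh\exp\big(-\lambda^2h/8d^2\big)\le\delta\qquad\text{for all }h\ge h_0 .
\end{equation}
Lemma~\ref{lem:scale} now fixes the window length $T\le d^C$, independently of $\theta_0$ and of the width. Apply it to $X_t=G_t(x_i)$, where $i$ is an independent uniform index. This is allowed because $|\phi|^2\le d$ and $\mu+\nu\le2$.

For the resulting $k$, call the blocks of lengths $P^k$, $h:=QP^k$ and $P^{k+1}$ \emph{short}, \emph{medium} and \emph{long}. Let $\mathcal R$ be the set of times $r<T$ that are not in the last medium block of their long block. An undamped walk would have $\E|v_{r+h}-v_r|^2$ of order $h$. We show that our walk moves much less.

\begin{lemma}\label{lem:confine}
$\displaystyle\frac1T\sum_{r\in\mathcal R}\E|v_{r+h}-v_r|^2\le120\,\delta h$.
\end{lemma}

\begin{proof}
Let $\bar v_r$ and $\bar G_r$ denote averages over the short block containing $r$. In~\eqref{eq:energy}, bound each summand by $2+2\E\|G_t\|_1+2\E\|G_r\|_1$, and average over pairs of times in the same short block. This gives
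\begin{equation}\label{eq:short}
\frac1T\sum_{r<T}\E|v_r-\bar v_r|^2\le14P^k\le14\,\delta h .
\end{equation}

Fix $r\in\mathcal R$ and let $\Delta=\bar v_{r+h}-\bar v_r$. Then $\phi\cdot\Delta=\bar G_{r+h}-\bar G_r$. Also $\Delta=-\sum_t\omega_te_t(i_t)\phi(x_{i_t})$, with deterministic weights $\omega_t\in[0,1]$ that sum to $h$. Write
\[
\Delta=-\sum_t\omega_t\av{e_t\phi}-M ,
\]
where $M$ is a sum of martingale differences of norm at most $2\sqrt d\,\omega_t$. Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue at least $\lambda$. Taking the inner product with $\Delta$ gives
\[
|\Delta|^2\le h\|\phi\cdot\Delta\|_1+|M||\Pi\Delta|+|(I-\Pi)M||\Delta| .
\]
We have $|\Pi\Delta|\le|H\Delta|/\lambda\le\sqrt d\,\|\phi\cdot\Delta\|_1/\lambda$. So the middle term is at most $h\|\phi\cdot\Delta\|_1$ unless $|M|>\lambda h/\sqrt d$, and it is always at most $2dh^2$.

A Hilbert space martingale with increments bounded by $b_t$ exceeds $s$ in norm with probability at most $2\exp(-s^2/(2\sum b_t^2))$~\cite{pinelis}. The exceptional event therefore has probability at most $2\exp(-\lambda^2h/8d^2)$. By Lemma~\ref{lem:lin}, $\E|(I-\Pi)M|^2\le2\delta h$. Using $|(I-\Pi)M||\Delta|\le\frac12|(I-\Pi)M|^2+\frac12|\Delta|^2$ and~\eqref{eq:h0}, we obtain
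\[
\E|\Delta|^2\le4h\,\E\|\bar G_{r+h}-\bar G_r\|_1+3\delta h .
\]

The times $r$ and $r+h$ lie in the same long block. By Lemma~\ref{lem:scale}, the sum of the right side over $r\in\mathcal R$ is at most $11\delta hT$. Combining this with~\eqref{eq:short} gives the bound $3(11+14+14)\delta h\le120\,\delta h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem follows from the next lemma, which establishes the restoring force.

\begin{lemma}\label{lem:drift}
There are constants $C_1\ge8$ and $c_3>0$ such that, if $U(\theta_0)\le1$ and $|\theta_0|^2\ge C_1d/\eta$, then
\[
\E|\theta_T|^2\le|\theta_0|^2-c_3\eta^2TS(\theta_0)\le(1-c_3\eta^2T/d)\,|\theta_0|^2 .
\]
\end{lemma}

\begin{proof}
We have $\eta S\ge C_1$. Take $C_1\ge2/c_1$, so that by~\eqref{eq:loss} we have $e_t=\sign F_t$ wherever $|F_t|\ge c_1$. At a given training point, call two times \emph{matched} if $F$ is at least $c_1$ at both, or at most $-c_1$ at both. Then
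\begin{equation}\label{eq:pair}
e_t(F_t-F_r)\le|F_t|+|F_r|-2c_1\one\{r,t\text{ matched}\}.
\end{equation}

Suppose first that $\mu\le1$. If $|F|\ge c_1$ for a fraction $\rho$ of the times in a medium block, then that block contains at least $\rho^2h^2/4$ matched pairs $r\le t$. Set $\rho=0$ on the medium blocks outside $\mathcal R$. By Lemma~\ref{lem:spread}, the mean of $\rho$ over blocks, training points and outcomes is at least $c_2-\delta\ge c_2/2$. By Jensen's inequality, the mean number of matched pairs with $r\in\mathcal R$ and $r\le t<r+h$ is at least $c_2^2Th/16$.

Sum~\eqref{eq:energy}, with $s=r+h$, over $r\in\mathcal R$, and divide by $Th$. Each time occurs at most $h$ times as $r$ and at most $h$ times as $t$. It occurs exactly $h$ times as $t$ unless it lies in the first or last medium block of a long block. Lemma~\ref{lem:confine}, Lemma~\ref{lem:lin} and~\eqref{eq:pair} give
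\[
120\,\delta\ \ge\ (q-4\delta)-2\Big(2\mu-\frac{c_1c_2^2}{8}\Big)-\nu .
\]
Choose $\delta=c_1c_2^2/1000$. Then $4\mu\ge q+c_1c_2^2/8$. This inequality also holds when $\mu>1$, since $q\le2$.

By~\eqref{eq:loss}, we have $e_tf_t\ge|f_t|-4$. Summing~\eqref{eq:norm} and using Lemma~\ref{lem:lin},
\[
\E|\theta_T|^2-|\theta_0|^2\le\eta^2TS\Big(q-4\mu+\frac{16}{C_1}+\nu\Big).
\]
For large $C_1$, this proves the lemma with $c_3=c_1c_2^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=C_1d/\eta$ and $p=\eta^{-1/2}$. Since $e_tf_t\ge-2$, identity~\eqref{eq:norm} gives the deterministic bound
\begin{equation}\label{eq:up}
|\theta_{t+1}|^2+8/\eta\le(1+\eta^2)\big(|\theta_t|^2+8/\eta\big).
\end{equation}

Suppose first that $U(\theta_0)\le1$. By~\eqref{eq:balance}, $U$ never increases. Put $N_k=|\theta_{kT}|^2$, and condition on $\theta_{kT}$. If $N_k<B$, then $N_{k+1}\le2B$. Otherwise write $N_{k+1}=(1+Y)N_k$. Then
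\[
|Y|\le3\eta T,\qquad Y\le4\eta^2T,\qquad\E Y\le-c_3\eta^2T/d ,
\]
where the last two bounds come from~\eqref{eq:up} and Lemma~\ref{lem:drift}. It follows that $\E|Y|\le8\eta^2T+|\E Y|\le Cd\,|\E Y|$, and so $\E Y^2\le Cd\eta T|\E Y|$. Since $pd\eta T$ is small,
\[
\E(1+Y)^p\le1+p\,\E Y+p^2\,\E Y^2\le1-\varrho,\qquad\varrho:=\frac{c_3p\eta^2T}{2d}\ge\eta^2 .
\]
Iterating gives
\[
\E N_k^p\le e^{-\varrho k}N_0^p+\eta^{-2}(2B)^p .
\]
Once $kT\ge\frac{2d}{c_3\eta^2}\log(N_0/B)$, the first term is at most $B^p$. Markov's inequality then gives $\Pr[N_k>8B]\le2\eta^{-2}4^{-p}\le e^{-p}/2$. Within a window the squared norm at most doubles. This proves (ii), where $U(\theta_0)=0$ and $N_0\le B$, with the bound $16B$.

For (i), restlessness gives $\av{e_t^2\one_j}\ge\kappa^2$ for every neuron. By~\eqref{eq:balance}, $\E U(\theta_t)\le e^{-\kappa^2\eta^2t}|\theta_0|^2$. So at time
\[
t_1=\Big\lceil\kappa^{-2}\eta^{-2}\log\frac{2(1+|\theta_0|^2)}{\beta}\Big\rceil
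\]
we have $U\le1$ with probability at least $1-\beta/2$. By~\eqref{eq:up}, $|\theta_{t_1}|^2\le e^{\eta^2t_1}(1+|\theta_0|^2)B$. Apply the preceding argument from time $t_1$. After a further $Cd\eta^{-2}\log\frac{2+|\theta_0|}\beta$ steps, each iterate has $|\theta_t|^2\le16B$ except with probability $\beta/2+e^{-p}/2\le\beta$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:abs} and~\ref{thm:huber}}\label{ap:cor}

\begin{lemma}\label{lem:labels}
Fix $B\ge1$. With probability at least $1-1/n$, the following hold for all networks of all widths with $|\theta|^2\le B$.
\begin{itemize}
\item[(a)] $\gap(\theta)\le CB\sqrt{\log n/n}$ for the absolute, Huber, logistic and clipped square losses.
\item[(b)] If $\mathrm{Var}(y\mid x)\ge\gamma$ and $B\le c\sqrt n$, then $\theta$ is $(\gamma/64)$-restless for the Huber loss, the square loss $\frac12(z-y)^2$, and the logistic loss $\log(1+e^{-yz})$.
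\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the uniform convergence bound stated before Lemma~\ref{lem:data}, applied to Lipschitz losses.

For (b), we claim that $\E[\min(1,|\partial_z\ell(z,y)|)\mid x]\ge\gamma/8$ for every $z$. For the Huber and square losses, $\min(1,|z-y|)\ge(z'-y)^2/4$, where $z'$ is $z$ clipped to $[-1,1]$. For the logistic loss, each label has conditional probability at least $\gamma/4$, and for one of the labels the derivative has size at least $1/2$. This proves the claim.

The population version of the average in Definition~\ref{def:restless} is thus at least $\gamma/32$. The product of a $[0,1]$-valued function $g$ and an indicator $I$ equals $(g+I-1)_+$. The relevant class therefore has Rademacher complexity $O((B+\sqrt d)/\sqrt n)$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
By Lemma~\ref{lem:data}(a), every $\theta$ is $\frac15$-restless. Combine Theorem~\ref{thm:main}(i) with Lemma~\ref{lem:labels}(a) for $B=Cd/\eta$.
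\end{proof}

The same proof covers the Huber loss with injected label noise $\pm s$, for labels with $|y_i|\le1-s$ and with constants that depend on $s$. As noted in~\cite{blanc}, that algorithm is plain SGD on the doubled data set $(x_i,y_i\pm s)$. Doubling does not affect Lemma~\ref{lem:data}. At least one of the two residuals at $x_i$ has size at least $s$, so every $\theta$ is $(s/10)$-restless.

\begin{proof}[Proof of Theorem~\ref{thm:huber}]
Take $\kappa=\gamma/64$, and let $B=Cd/\eta$ be the bound in Theorem~\ref{thm:main}. By~\eqref{eq:range} and Lemma~\ref{lem:labels}(b), every $\theta$ with $|\theta|^2\le B$ is $\kappa$-restless. So if $t$ is the first time at which $|\theta_t|^2>B$, then $\mathcal B_t$ occurs. Apply Theorem~\ref{thm:main}(ii), a union bound over $1\le t\le e^{1/(2\sqrt\eta)}$, and Lemma~\ref{lem:labels}(a).
\end{proof}

\section{Square and Logistic Losses (Proof of Theorem~\ref{thm:calm})}\label{ap:calm}

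Let $\kappa=\gamma/64$ and $B=C_2d^{3/2}\Lambda/\eta$, where $C_2$ is a large constant. Apply Lemma~\ref{lem:labels} with $5B$. By the assumption on $n$, every $\theta$ with $|\theta|^2\le5B$ is $\kappa$-restless, and its gaps in part (a) are at most $1$. It suffices to show that all calm times have $|\theta_t|^2\le4B$.

We first note that a large odd part forces a large training loss. By~\eqref{eq:smallball}, $\E|f_\theta(x)|\ge|u(\theta)|/(32K\sqrt d)$. The logistic test loss is at least $\frac\gamma4\E|f_\theta(x)|$, and the square loss is at least the absolute loss minus $\frac12$. In either case,
\begin{equation}\label{eq:lossodd}
\text{training loss at }\theta\ \ge\ c\,|u(\theta)|/\sqrt d-3\qquad\text{whenever }|\theta|^2\le5B .
\end{equation}

Consider a calm time at which $B\le|\theta|^2\le4B$, and let $\theta'$ be the next iterate. By~\eqref{eq:chi}, with conditional probability at least $\kappa/2$, the sampled point satisfies
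\[
|e|\,|\nabla f_\theta(x)|^2\ge cS(\theta)\ge cB/d .
\]
We claim that in this case the next time is not calm. This is clear if $|e|>\Lambda$. Otherwise $\eta|e|\le1/10$, so $|\theta'|^2\le5B$. Expanding the update gives
\[
\big(u(\theta')-u(\theta)\big)\cdot x=-\eta e\,|\nabla f_\theta(x)|^2+\eta^2e^2f_\theta(x).
\]
Since $|f_\theta(x)|\le\frac12|\nabla f_\theta(x)|^2$, one of $|u(\theta)|$ and $|u(\theta')|$ is at least $c\eta B/d$. By~\eqref{eq:lossodd}, the corresponding training loss is at least $cC_2\Lambda-3$, which exceeds $\Lambda$. The loss at $\theta$ is at most $\Lambda$, so the loss at $\theta'$ exceeds $\Lambda$. This proves the claim.

While the run is calm, each step multiplies $|\theta|$ by at most $1+\eta\Lambda$. To get from $|\theta|^2\le B$ to $|\theta|^2>4B$, it must therefore take at least $1/(2\eta\Lambda)$ steps from the shell $B\le|\theta|^2\le4B$ and remain calm after each. The probability that this ever happens is at most $(1-\kappa/2)^{1/(2\eta\Lambda)}\le e^{-c/(\eta\Lambda)}$. The bound on the gap follows from Lemma~\ref{lem:labels}(a). \qed

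\end{document}
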